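# How far the Fisher–Rao distance between minimum-phase signals can exceed the Mahalanobis distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint on a finite-energy signal in Gaussian noise can make the Fisher–Rao distance larger than the Mahalanobis distance. This paper determines the worst case for the minimum-phase constraint. The two signals have $n+1$ samples and are observed over a long record in one frequency band, which is low-pass if the signals are real. Paths between them may use minimum-phase signals of any finite duration. The largest ratio of the two distances is $\exp((1+o(1))L_n)$. When all frequencies are observed, $L_n=\sqrt{n\ln n}$. When a fixed fraction $B<1$ of them is observed,
$$L_n=\big(6\,\mathsf G^2\cos^2(\pi B/2)\,n^2\ln n\big)^{1/3},$$
where $\mathsf G=0.8346\ldots$ is Gauss's constant. The same expressions give, sharply on the logarithmic scale, the spectral level above which the unwrapped phases of two nearby minimum-phase signals cannot slip by a turn.

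**Keywords:** Fisher–Rao distance, minimum phase, phase unwrapping, distortion, logarithmic potential

## 1 Introduction

Information geometry treats a deterministic signal in Gaussian noise as a point of a statistical manifold. If the noise is known and the signal is unconstrained, the Fisher–Rao distance is the Mahalanobis distance [1]. Prior knowledge confines the signal to a submanifold, and paths that respect this knowledge may be longer.

Florin [2] computed the effect of knowing the magnitude spectrum up to an attenuation. The ratio of the two distances approaches $1.11$ for signals of equal energy with widely different delays. His closed form never gives a ratio above $\pi/2$, because $2x^2/\pi^2\le 1-\cos x\le x^2/2$ on $[-\pi,\pi]$. He names minimum phase as a constraint that he does not treat. We ask how large the ratio can be under that constraint, and how it depends on duration and bandwidth.

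Amari and Nagaoka [3], and Choi and Mullhaupt [4], studied minimum-phase filters as models of stationary processes. Their metric measures relative changes of the spectrum, whereas ours measures absolute changes. The largest ratio of an inner distance to an ambient distance is Gromov's distortion [5]. Kostov [6] proved it finite for natural compact sets of real-rooted polynomials of fixed degree. Tan, Wang, Huang and Chen [7] recently obtained the lower bound $\exp(-(1+o(1))\sqrt n\ln n)$ for a differential residual of Schur-stable polynomials, without a matching construction. We know of no earlier estimate for the ratio considered here.

In this work, the ratio is traced to phase unwrapping [8]. Two minimum-phase signals can nearly coincide while their unwrapped phases agree on one spectral peak and differ by whole turns on another. We determine how high these peaks can be. The tools are classical. We use the two-constants theorem in the manner of Borwein and Erdélyi [9], peaks modelled on Dolph's Chebyshev design [10], and the discretisation of potentials described by Saff and Totik [11].

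Section 2 gathers notation and standard facts, and Section 3 describes the model. Section 4 locates the threshold for phase slips (Theorem 4). Section 5 deduces the ratio of the distances (Theorem 5) and a consequence for estimation. The longer calculations are in the appendices.

## 2 Notation and classical tools

### 2.1 Notational conventions

The open unit disc is $\mathbb D$, and the unit circle $\mathbb T$ has arc length $dx$. The Poisson kernel is $\Pi(z,\xi)=(1-|z|^2)/|\xi-z|^2$, and $\Pi[\mu]=\int\Pi(\cdot,\xi)\,d\mu(\xi)$. We write $w^+=\max(w,0)$.

We fix $B\in(0,1]$, put $\alpha=\pi B$, and define the band
$$\mathcal B=\{e^{ix}:|x|\le\alpha\}.$$
For $B<1$, the points $e^{\pm i\alpha}$ are its *edges*. Positive constants $c,C$ may depend on $B$ and on other fixed parameters, but not on $n$.

Let $\mathsf G=\frac2\pi\int_0^1(1-t^4)^{-1/2}dt$. The following notation treats both types of band together.

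| | $L_n$ | $\kappa(a)$ | $\theta$ | $\zeta_\pm$ | $\ell$ |
|---|---|---|---|---|---|
| $B=1$ | $(n\ln n)^{1/2}$ | $a/2$ | $1$ | $\pm i$ | $1$ |
| $B<1$ | $(6\mathsf G^2\cos^2(\alpha/2)\,n^2\ln n)^{1/3}$ | $\mathsf G\sqrt{a\cot(\alpha/2)}$ | $1/2$ | $e^{\pm i\alpha}$ | $\sin\alpha$ |

Define $a_n$ by $n\kappa(a_n)=L_n$. In both cases $n^{-1}\ll a_n\ll n^{-1/3}$, and substitution gives
$$\frac{\theta}{1+\theta}\,a_nL_n=\ell\ln n.\tag{1}$$

### 2.2 Polynomials on an arc

For the potential theory used below, see [11, 12]. Let $V$ be the Green function of $\mathcal B$ with pole at infinity. For $B=1$ this means $V=\ln^+|z|$. The function $V$ vanishes on $\mathcal B$ and is Hölder continuous with exponent $1/2$. Its Riesz measure is the equilibrium measure $\lambda$ of $\mathcal B$, and
$$V(e^{ix})=\operatorname{arcosh}\frac{|\sin(x/2)|}{\sin(\alpha/2)}\ \text{ off }\mathcal B,\qquad d\lambda=\frac{\cos(x/2)\,dx}{2\pi\sqrt{\sin^2(\alpha/2)-\sin^2(x/2)}}\ \text{ on }\mathcal B.\tag{2}$$

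Let $p\ne0$ be a polynomial of degree at most $n$. The Bernstein–Walsh inequality states that
$$|p(z)|\le e^{nV(z)}\max_{\mathcal B}|p|.\tag{3}$$
Cauchy's estimate on discs of radius $n^{-2}$ then gives $|p'|\le Cn^2\max_{\mathcal B}|p|$ on $\mathcal B$. Hence
$$|p|\ge\tfrac12\max_{\mathcal B}|p|\ \text{ on an arc of }\mathcal B\text{ of length }cn^{-2}\text{ containing a maximum point.}\tag{4}$$

We also use Kolmogorov's bound
$$\int_{\mathbb T}|p'/p|^{1/2}dx\le C\sqrt n.\tag{5}$$
To check it, note that $|F|^{1/2}\le\sqrt2\,\mathrm{Re}\,F^{1/2}$ when $\mathrm{Re}\,F>0$. Apply the mean value property to $F=\sum(b+z)/(b-z)$, summed over the zeros $b$ outside $\mathbb T$. The zeros inside are treated by conjugation, and those on $\mathbb T$ by Fatou's lemma.

Finally, the Fejér–Riesz theorem writes any strictly positive cosine polynomial as $|p|^2$ on $\mathbb T$. Here $p$ is real, has the same degree, has no zero in $\overline{\mathbb D}$, and satisfies $p(0)>0$.

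## 3 Signal modelling

### 3.1 Observation in a band

A signal with samples $f_0,\dots,f_n$ is identified with $f(z)=\sum f_jz^j$. Its spectrum is $s(\nu)=f(e^{-2\pi i\nu})$. In the model of [2], the Fisher metric is $\sum_\nu2|ds(\nu)|^2/\gamma_0(\nu)$, where $\gamma_0$ is the known noise spectrum and the sum runs over the observed frequencies.

We work in the limit of a long record, where this sum becomes an integral. For white noise, and in suitable units, the Fisher norm is then
$$\|f\|^2=\frac1{2\pi}\int_{\mathcal B}|f|^2dx,$$
and $\|f-g\|$ is the Mahalanobis distance. A noise spectrum lying between two positive constants changes all lengths by bounded factors, which does not affect our results.

For complex signals, modulation moves any single band to $\mathcal B$. For real signals, $\mathcal B$ is a low-pass band. All results hold in both settings.

### 3.2 The minimum-phase manifold

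Let $\mathcal M_n$ be the set of polynomials of degree at most $n$ without zeros in $\overline{\mathbb D}$. In the real setting we also require $f(0)>0$. This open cone is connected, since $f(tz)$ joins $f$ to a constant.

Factoring $f\in\mathcal M_n$ as $f(0)\prod(1-z/b_j)$ gives, on $\overline{\mathbb D}$,
$$\mathrm{Re}\frac{zf'}{f}\le\frac n2,\qquad\Big|\mathrm{Im}\ln\frac f{f(0)}\Big|\le\frac{\pi n}2,\qquad\Big\|\ln\frac f{f(0)}\Big\|\le Cn.\tag{6}$$

The *Fisher–Rao distance* $d(f,g)$ is the infimum of the lengths $\int_0^1\|\partial_tf_t\|\,dt$ of piecewise $C^1$ paths from $f$ to $g$ that lie in $\mathcal M_N$ for some $N$. We study
$$D_n=\sup_{f\ne g\in\mathcal M_n}\frac{d(f,g)}{\|f-g\|}.$$

### 3.3 Phase slips

For $f,g\in\mathcal M_n$, a branch $h$ of $\ln(g/f)$ is holomorphic near $\overline{\mathbb D}$. Its imaginary part is the difference of the unwrapped phases. The pair *slips* between $\xi_1,\xi_2\in\mathcal B$ if $|\mathrm{Im}\,h(\xi_1)-\mathrm{Im}\,h(\xi_2)|\ge\pi$. The highest level of a slip is
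$$S_n=\sup\frac{\min(|f(\xi_1)|,|f(\xi_2)|)}{\max_{\mathcal B}|f-g|},$$
the supremum being taken over all slips of pairs in $\mathcal M_n$.

**Remark 1.** Without minimum phase there is no highest level. The signals $z-1\pm\varepsilon$ differ by $2\varepsilon$, and their phase difference changes by almost $2\pi$ across $z=1$. With minimum phase, $|f|\ge2^{-n}|f(\xi)|$ on the radius $[0,\xi]$. Together with (3), this gives the elementary bound $S_n\le C^n$.

## 4 The threshold for phase slips

### 4.1 The area under a spectral peak

We first bound the area that a peak of given height must occupy on a logarithmic plot. Call $w$ *$\sigma$-admissible* if it is bounded above, $w+\sigma V$ is subharmonic in $\mathbb C$, and $w^+$ is continuous on $\mathbb T$. An example is $\ln|p|-\sigma V$ with $\deg p\le\sigma$.

Given $\zeta\in\mathbb T$, the point $\zeta e^{ix}$ receives the coordinate $y=2\tan(x/2)$. Put
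$$\Lambda(s,\zeta)=\int_{|y|<s}\operatorname{arcosh}\frac s{|y|}\,d\lambda,\qquad\bar\Lambda(a,\zeta)=\frac1a\int_0^a\Lambda(s,\zeta)\,ds,$$
and $k_a(y)=1-\sqrt{(1-a^2/y^2)^+}$. Since $dy=(1+y^2/4)\,dx$, we have
$$k_a\,dy\le\big(\min(1,a^2/y^2)+a^2/4\big)\,dx.\tag{7}$$

**Proposition 1.** *Let $\zeta\in\mathbb T$, $0<a<1$ and $\sigma>0$.*

*(i) Every $\sigma$-admissible $w$ satisfies*
$$w(\zeta)\le\sigma\bar\Lambda(a,\zeta)+\frac1{\pi a}\int_{\mathbb T}k_a\,w^+\,dy.\tag{8}$$

*(ii) Equality holds for a continuous $\sigma$-admissible $w\ge0$ with $w(\zeta)=\sigma\Lambda(a,\zeta)$. This function vanishes on the arc $\{|y|\ge a\}$, and that arc carries the Riesz measure of $w+\sigma V$.*

*(iii) As $a\to0$, $\bar\Lambda(a,\zeta)=O(\sqrt a)$ uniformly on $\mathbb T$, and $\bar\Lambda(a,\zeta)=O(a)$ uniformly away from the edges. Moreover,*
$$\Lambda(a,\zeta_+)\sim\kappa(a),\qquad\sup_{\zeta\in\mathcal B}\bar\Lambda(a,\zeta)\sim\bar\Lambda(a,\zeta_+)\sim\frac{\kappa(a)}{1+\theta}.$$

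*Proof.* Let $\Omega_s$ be the Riemann sphere minus the arc $\{|y|\ge s\}$. The coordinate $y$ extends to a Möbius map, and $s/y$ sends $\Omega_s$ onto the complement of $[-1,1]$, with $\zeta\mapsto\infty$. The Green function of $\Omega_s$ with pole $\zeta$ therefore equals $\operatorname{arcosh}(s/|y|)$ on the arc $|y|<s$. The harmonic measure from $\zeta$ is $s\,dy/(\pi|y|\sqrt{y^2-s^2})$.

Subtracting from $w$ the Green potential of $\sigma\lambda$ leaves a subharmonic function in $\Omega_s$, including at infinity. Hence
$$w(\zeta)\le\sigma\Lambda(s,\zeta)+\int_{|y|>s}\frac{s\,w^+\,dy}{\pi|y|\sqrt{y^2-s^2}}.\tag{9}$$
Averaging over $0<s<a$ gives (8).

For (ii), take the Green potential of $\sigma\lambda$ in $\Omega_a$, extended by zero. It is continuous because $V$ is continuous and $\Omega_a$ is regular. The function $w+\sigma V$ is harmonic in $\Omega_a\cap\mathbb C$. It has the sub-mean property on the remaining arc, where $w$ attains its minimum $0$. The Poisson–Jensen formula makes (9) an equality for every $s\le a$.

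Part (iii) is proved in Appendix A. ∎

### 4.2 No slip above the threshold

**Proposition 2.** *Fix $\eta>0$ and let $n$ be large. If $f,g\in\mathcal M_n$ and $\max_{\mathcal B}|f-g|=1$, then a single branch $h$ of $\ln(g/f)$ satisfies $|h|\le2/|f|$ on the whole set*
$$\mathcal E=\{\xi\in\mathcal B:|f(\xi)|\ge e^{(1+\eta)L_n}\}.$$

*Proof.* Put $u=g-f$ and take any branch $h$. Each $\xi\in\mathcal E$ has an integer $m(\xi)$ with $|h(\xi)-2\pi i\,m(\xi)|\le2/|f(\xi)|$. We must show that $m$ is constant. Suppose that, for infinitely many $n$, there are a pair $f,g$ and points $\xi_1,\xi_2\in\mathcal E$ with $m(\xi_1)\ne m(\xi_2)$.

*Step 1: the integers persist to a fixed depth in the disc.* Let $\xi\in\mathcal E$. By (6), $|f(\xi e^{-t})|\ge e^{L_n-nt/2}$ for $t\ge0$. By (3), $|u(\xi e^{-t})|$ is at most $1$ if $B=1$, and at most $e^{Cn\sqrt t}$ otherwise. For a small constant $c$, it follows that $|u/f|\le e^{-L_n/2}$ when $0\le t\le\delta:=ca_n$.

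By (6), $|\mathrm{Im}(h-2\pi i\,m(\xi))|<3\pi n$ on $\overline{\mathbb D}$. Since $\tanh$ maps the strip $|\mathrm{Im}\,z|<\pi/4$ conformally onto $\mathbb D$, the function
$$F(z)=\tanh\frac{h(\xi e^{iz})-2\pi i\,m(\xi)}{12n}$$
is bounded by $1$ in the upper half-plane. It is bounded by $e^{-L_n/2}$ on the slit $[0,i\delta]$.

Seen from $it$ with $t>\delta$, this slit has harmonic measure $\frac2\pi\arcsin(\delta/t)$, as the map $\sqrt{z^2+\delta^2}$ shows. The two-constants theorem gives $|F(it)|\le\exp(-\delta L_n/(\pi t))$. By (1), this is at most $n^{-2}$ for a sufficiently small fixed $t$. With $r_0=e^{-t}$, we obtain
$$h(r_0\xi_j)=2\pi i\,m(\xi_j)+O(1/n),\qquad j=1,2.\tag{10}$$
We also take $t$ small enough that $\frac\ell2\cdot\frac{1+r_0}{1-r_0}>1$.

*Step 2: a bound for $h'$.* Put $w=\ln|f|-nV$, so that $|u/f|\le e^{-w}$ by (3). The two expressions
$$h'=\frac{g'}g-\frac{f'}f=\frac uf\Big(\frac{u'}u-\frac{g'}g\Big)$$
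give $|h'|\le nZe^{-w^+}$ on $\mathbb T$, where
$$Z=1+\frac{|f'/f|+|g'/g|+|u'/u|}{n}.$$
By (5), $\int\ln Z\,dx\le C$. Define $d\mu_n=w^+dx/(2\pi\ln n)$. As $\ln|h'|$ is subharmonic,
$$|h'(z)|\le C\,n^{1-\Pi[\mu_n](z)}\tag{11}$$
on each compact subset of $\mathbb D$, with $C$ depending on the subset.

If $\mu_n(\mathbb T)$ were unbounded, $h'$ would tend to zero locally uniformly along a subsequence, contradicting (10). We may therefore pass to a subsequence with $\mu_n\to\mu$ weakly and $\xi_j\to\xi_j^*$.

*Step 3: the limit measure has atoms.* If $B<1$, each $\xi_j^*$ is an edge. Otherwise (8) with $a=n^{-1/2}$ would give $L_n=O(\sqrt n\ln n)$, which is false. For both types of band we thus have $|\xi_1^*-\xi_2^*|\le2\ell$.

Now apply (8) at $\xi_j$ with $a=a_n$. The kernel in (7) is at most $1+o(1)$, and it tends to zero uniformly outside each neighbourhood of $\xi_j^*$. Proposition 1(iii) gives
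$$(1+\eta)L_n\le\frac{(1+o(1))L_n}{1+\theta}+\frac{2\ln n}{a_n}\big(\mu(\{\xi_j^*\})+o(1)\big).$$
By (1), $\mu(\{\xi_j^*\})>\ell/2$.

*Step 4: the two peaks are connected.* The open set $\mathcal O=\{\Pi[\mu]>1\}$ contains the horodisc $\{\frac\ell2\Pi(\cdot,\xi_j^*)>1\}$, which contains $r_0\xi_j^*$.

Suppose that $\xi_1^*\ne\xi_2^*$. On the hyperbolic geodesic joining these points,
$$\Pi(z,\xi_1^*)\,\Pi(z,\xi_2^*)\,|\xi_1^*-\xi_2^*|^2=4,$$
because the left side is Möbius invariant and equals $4$ at the centre of a diameter. The two kernels therefore sum to at least $2/\ell$. So the geodesic lies in $\mathcal O$, and it meets both horodiscs.

In all cases, $r_0\xi_1^*$ and $r_0\xi_2^*$ lie in one component of $\mathcal O$. By (11), $h'\to0$ locally uniformly there. Thus $h(r_0\xi_1)-h(r_0\xi_2)\to0$, contradicting (10). ∎

### 4.3 Slips just below the threshold

**Proposition 3.** *Fix $\beta\in(1/2,1)$, and let $I_\pm\subset\mathcal B$ be arcs of length $n^{-2}$ with an endpoint at $\zeta_\pm$. For large $n$ there are real signals $f,g\in\mathcal M_n$ and a branch of $\ln(g/f)$ such that $\max_{\mathcal B}|f-g|\le n$ and, uniformly on $I_\pm$,*
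$$|f|\ge e^{(\beta-o(1))L_n},\qquad\ln(g/f)=\pm2\pi i+o(1).$$

*Proof.* Appendix B turns the extremal function of Proposition 1 into a signal with two peaks. Appendix C inserts the slip between them. ∎

**Theorem 4 (slip threshold).** *For fixed $B\in(0,1]$, $\ln S_n\sim L_n$ as $n\to\infty$.*

*Proof.* Proposition 2 gives $\ln S_n\le(1+\eta)L_n$ for large $n$. Proposition 3 gives $\ln S_n\ge(\beta-o(1))L_n$. Let $\eta\to0$ and $\beta\to1$. ∎

## 5 Evaluation of the Fisher–Rao distance

### 5.1 Asymptotic behaviour of the largest ratio

**Theorem 5.** *Fix $B\in(0,1]$, and allow paths through minimum-phase signals of any finite duration. Then, as $n\to\infty$,*
$$\ln D_n\sim\begin{cases}\sqrt{n\ln n},&B=1,\\[3pt]\big(6\,\mathsf G^2\cos^2(\pi B/2)\,n^2\ln n\big)^{1/3},&B<1.\end{cases}$$

*Proof. Upper bound.* Both distances are homogeneous, so we may assume $\max_{\mathcal B}|f-g|=1$. Then $\|f-g\|\ge c/n$ by (4). Put $L=(1+\eta)L_n$, and take $\mathcal E$ from Proposition 2.

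If $\mathcal E$ is empty, we shrink $f$ to $\varepsilon f$, follow a scaled path to $\varepsilon g$, and expand to $g$. Letting $\varepsilon\to0$ gives $d(f,g)\le\|f\|+\|g\|\le2e^L+1$.

Otherwise let $h$ be the branch in Proposition 2. For real signals it is real on the real axis, because $\mathcal E$ is symmetric and $\overline{h(\bar z)}$ is a branch with the same property. On the arc given by (4) for $f$, continuity gives $|h|\le1$. Since $\|h-h(0)\|\le Cn$ by (6), we get $|h(0)|\le Cn^2$, and hence $\|h\|\le Cn^2$.

Consider the path $f_t=fe^{th}$. Its pointwise speed $|f|^{1-t}|g|^t|h|$ is at most $4$ on $\mathcal E$, and at most $(e^L+1)|h|$ on the rest of $\mathcal B$. Its length is therefore at most $Cn^2e^L$.

The functions $f_t$ are holomorphic and zero-free in a common neighbourhood of $\overline{\mathbb D}$. Their Taylor polynomials of degree $N$, and the $t$-derivatives of these, converge uniformly on $\overline{\mathbb D}\times[0,1]$. For large $N$ we obtain paths in $\mathcal M_N$ with the same endpoints, whose lengths converge to that of $f_t$. Thus $D_n\le Cn^3e^{(1+\eta)L_n}$.

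*Lower bound.* Take $f,g$ from Proposition 3, and any path $f_t$ between them in any $\mathcal M_N$. On $\overline{\mathbb D}\times[0,1]$, the quotient $f_t/f$ has a continuous logarithm that vanishes at $t=0$. At $t=1$ it differs from the branch of Proposition 3 by a constant in $2\pi i\mathbb Z$. Its imaginary part therefore has modulus at least $\pi$ throughout one of the arcs $I_\pm$, which we call $I$.

For $\xi\in I$, the plane curve $t\mapsto f_t(\xi)$ meets the ray opposite to $f(\xi)$, so its length is at least $|f(\xi)|$. By the Cauchy–Schwarz inequality,
$$\int_0^1\|\partial_tf_t\|\,dt\ge\frac1{\sqrt{2\pi|I|}}\int_I|f|\,dx\ge\frac cn\,e^{(\beta-o(1))L_n}.$$
Since $\|f-g\|\le n$, we have $\ln D_n\ge(\beta-o(1))L_n$. Let $\eta\to0$ and $\beta\to1$. ∎

**Remark 2.** Confining paths to $\mathcal M_n$ can only increase the distance, so the lower bound holds for that distance too. The upper bound uses longer intermediate signals and is not claimed for it.

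### 5.2 A consequence for estimation

For $f\in\mathcal M_n$, the observation has a sufficient statistic $X=f+Y$. Here $Y$ is a standard Gaussian vector in the space of polynomials of degree at most $n$, equipped with the norm $\|\cdot\|$.

**Proposition 6.** *For estimators with values in $\mathcal M_n$, the minimax risk $\inf_{\hat f}\sup_{f\in\mathcal M_n}\mathbb E\,d(\hat f,f)$ equals $\exp((1+o(1))L_n)$. For the Mahalanobis loss it is $O(\sqrt n)$.*

*Proof.* Choose $\hat f$ in a countable dense subset of $\mathcal M_n$, with $\|\hat f-X\|$ within $1$ of the infimum. Then $\|\hat f-f\|\le2\|Y\|+1$. The two risks are thus $O(\sqrt n\,D_n)$ and $O(\sqrt n)$.

Conversely, scale any distinct pair so that $\|f-g\|=1$. The two laws of $X$ are at total variation distance less than $1/2$. By the triangle inequality, the risks at $f$ and $g$ sum to at least $d(f,g)/2$ (Le Cam's two-point argument). The minimax risk is therefore at least $D_n/4$, and Theorem 5 applies. ∎

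## 6 Conclusion

Under the minimum-phase constraint, a large Fisher–Rao distance need not mean that two signals are easy to distinguish. Signals at Mahalanobis distance one can be at Fisher–Rao distance $\exp((1+o(1))L_n)$, and no farther. The cause is a slip of the unwrapped phase between two spectral peaks.

The two regimes reflect the area under a peak of logarithmic height $L$. This area is of order $L^2/n$ inside the band and $L^3/n^2$ at an edge, and the limiting area for a slip is of order $\ln n$. We have not treated several disjoint bands, which would include real band-pass signals, or the transition in which $B$ tends to $1$ with $n$.

## Appendix A. Proof of Proposition 1(iii)

By (2), the density of $\lambda$ is bounded at any fixed distance from the edges, and is $O(t^{-1/2})$ at distance $t$ from an edge. Since $\operatorname{arcosh}(s/|y|)\le\ln(2s/|y|)$, the two $O$-estimates follow.

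For $B=1$, $\Lambda$ does not depend on $\zeta$. The identity $\int_0^1\operatorname{arcosh}(1/y)\,dy=\pi/2$ gives $\Lambda(s,\zeta)\sim s/2$, and the claims follow by averaging.

For $B<1$, the density near an edge is asymptotic to $\sqrt{\cot(\alpha/2)}/(2\pi\sqrt t)$. Integration by parts gives
$$\int_0^1\operatorname{arcosh}(1/y)\frac{dy}{\sqrt y}=2\int_0^1\frac{dy}{\sqrt{y-y^3}}=2\pi\mathsf G.$$
Hence $\Lambda(s,\zeta_+)\sim\kappa(s)$ and $\bar\Lambda(a,\zeta_+)\sim\frac23\kappa(a)$.

It remains to bound the supremum. By the $O(a)$ estimate, we need only consider points $\zeta\in\mathcal B$ tending to an edge. Up to orientation, that edge has coordinate $y=-t_0$ with $0\le t_0\to0$. On $|y|<a$, the density has the same asymptotic form with $t=y+t_0>0$.

We use the identity
$$\frac1a\int_{|y|}^a\operatorname{arcosh}\frac s{|y|}\,ds=\int_0^a\ln^+\frac r{|y|}\;\frac{r\,dr}{a\sqrt{a^2-r^2}}.$$
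Both sides vanish at $y=a$ and have derivative $-\sqrt{a^2-y^2}/(ay)$ on $(0,a)$. It is therefore enough to show that
$$\phi(t_0)=\int_0^\infty\ln^+\frac r{|t-t_0|}\,\frac{dt}{\sqrt t}$$
is at most $\phi(0)=4\sqrt r$. For $t_0\le r$, put $b=\sqrt{r+t_0}$. Direct integration gives
$$\phi(t_0)=4b-2\sqrt{t_0}\,\ln\frac{b+\sqrt{t_0}}{b-\sqrt{t_0}}\le4b-\frac{4t_0}b=\frac{4r}b\le4\sqrt r.$$
For $t_0\ge r$, $\phi$ decreases because $t^{-1/2}$ does. ∎

## Appendix B. A signal with two peaks of least area

Let $\sigma=\lfloor\beta n\rfloor$ and $J_\pm=\{\xi\in\mathbb T:|\xi-\zeta_\pm|\le n^{-1/3}\}$. For large $n$ we construct real $P,Q\in\mathcal M_\sigma$ with the following properties, where $\omega=(\ln|P/Q|-1)^+$ on $\mathbb T$.

- **(B1)** $|Q|\le|P|$ on $\mathbb T$, and $|Q|\le\sqrt2$ on $\mathcal B$.
- **(B2)** $\omega$ vanishes outside $J_+\cup J_-$, $\omega\le n^{3/4}$, and $\frac1{2\pi}\int\omega\,dx\le(\beta+o(1))\,\ell\ln n$.
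- **(B3)** $|P|\ge e^{(\beta-o(1))L_n}$ on $I_\pm$.

*The profile.* Take $w$ from Proposition 1(ii), with $\zeta=\zeta_+$ and $a=a_n$. Equality in (8), part (iii) and (1) give
$$w(\zeta_+)\sim\beta L_n,\qquad\int_{\mathbb T}w\,dx\le\int_{\mathbb T}w\,dy=\pi a_n\sigma(\Lambda-\bar\Lambda)(a_n,\zeta_+)\sim\pi\beta\ell\ln n.\tag{12}$$
Applying (8) at an arbitrary point with $a=n^{-2/3}$ shows that $w\le n^{3/4}$ on $\mathbb T$.

Put $R=1+n^{-2}$ and $w_1(\xi)=w(R\xi)$. Since $w$ is bounded and harmonic outside $\overline{\mathbb D}$, $w_1$ is a Poisson average of $w|_{\mathbb T}$. So it has the same integral and the same upper bound, and it is $o(1)$ outside $J_+$.

*Discretisation.* Write
$$v=w+\sigma V=b_0+\int\ln|z-\xi|\,d\nu(\xi).$$
The measure $\nu$ has mass $\sigma$, has no atoms, and is carried by the arc $\{|y|\ge a_n\}$. Moving along this arc, choose points $\xi_1,\dots,\xi_\sigma$ where the cumulative mass reaches $1,\dots,\sigma$. Set $P_1=e^{b_0}\prod(z-\xi_j)$.

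The distribution functions of $\nu$ and $\sum\delta_{\xi_j}$ differ by at most $1$ and agree at both ends. For $|z|=R$, the total variation of $\ln|z-\xi|$ over $\xi\in\mathbb T$ is $O(\ln n)$. Integration by parts gives
$$\ln|P_1(z)|=v(z)+O(\ln n),\qquad|z|=R.$$

Both $|P_1|$ and $v$ increase from $\xi$ to $R\xi$, and $\sigma V(R\xi)=\sigma V(\xi)+O(1)$. After multiplying $P_1$ by $n^{-C}$, we therefore have
$$|P_1|\le\tfrac12e^{\sigma V+w_1}\ \text{ on }\mathbb T,\qquad\ln|P_1(R\zeta_+)|\ge w(\zeta_+)-O(\ln n).\tag{13}$$
The zeros are at distance at least $a_n/2$ from $\zeta_+$, so $|P_1'/P_1|\le n^2$ within distance $n^{-2}$ of $\zeta_+$. The lower bound in (13) thus holds on $I_+$ as well, and indeed at all points that close to $\zeta_+$.

*Spectral factorisation.* Let $T_\sigma$ be the Chebyshev polynomial. The Fejér–Riesz theorem gives real $P,Q\in\mathcal M_\sigma$ such that, for $\xi=e^{ix}$,
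$$|Q(\xi)|^2=1+T_\sigma\Big(\frac{\sin(x/2)}{\sin(\alpha/2)}\Big)^2,\qquad|P(\xi)|^2=|Q(\xi)|^2+|P_1(\xi)|^2+|P_1(\bar\xi)|^2.$$
Properties (B1) and (B3) follow at once.

By (2), $|Q|\ge\frac12e^{\sigma V}$ on $\mathbb T$. Hence (13) gives
$$\ln|P/Q|(\xi)\le w_1(\xi)+w_1(\bar\xi)+\tfrac12\ln3.$$
Since $\frac12\ln3<1$, the function $\omega$ vanishes outside $J_+\cup J_-$ and is at most $w_1$ on $J_+$. Symmetry and (12) give (B2). ∎

## Appendix C. Inserting the slip

Put $\tau=(1-\beta)/10$, fix an even integer $p\ge4/\tau$, and set
$$\rho=n^{-\tau},\qquad K=\lceil n^{\beta+\tau}\rceil,\qquad n_1=\lfloor(1-\beta)n/2\rfloor,\qquad\Delta(z)=(z-\zeta_+)(z-\zeta_-).$$

### C.1 A logarithm with two different levels

Define
$$\Psi(z)=\exp\Big(-\frac1{2\pi}\int_{\mathbb T}\frac{\xi+z}{\xi-z}\,\omega(\xi)\,dx\Big),\qquad E=\Delta^p\,\Psi.$$
The function $\Psi$ is holomorphic and zero-free off $J_\pm$, and real on the real axis. Since $\omega$ is Lipschitz, $\Psi$ extends continuously from $\mathbb D$ to $\overline{\mathbb D}$, and we use these values on $J_\pm$. On $\mathbb T$,
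$$|\Psi|=e^{-\omega}\le1,\qquad|P\Psi|\le e\,|Q|.\tag{14}$$

For real $t$ and $\xi\in\mathbb T$ we have $(1-t^2)/|\xi-t|^2\le1/|\mathrm{Im}\,\xi|$. On $J_\pm$, $|\mathrm{Im}\,\xi|=\ell+o(1)$. So (B2) gives $|1/E|\le n^{\beta+o(1)}$ on $[-2,2]$. The same bound holds within distance $1/\ln n$ of this segment, because $E'/E=O(\ln n)$ there.

For non-real $z$ put
$$h(z)=2\pi i\,\mathrm{sgn}(\mathrm{Im}\,z)-2E(z)\int_{-2}^2\frac{dt}{E(t)(t-z)}.$$
By the Sokhotski–Plemelj formula, the jumps of the two terms across $(-2,2)$ cancel. Thus $h$ is holomorphic in $\{|z|<2\}\setminus(J_+\cup J_-)$, its restriction to $\overline{\mathbb D}$ is continuous, and $h(\bar z)=\overline{h(z)}$.

Replace $[-2,2]$ by the other three sides of a rectangle of height $1/\ln n$, on the side of the axis opposite to $z$. For some $M=n^{\beta+o(1)}$, this gives
$$|h(z)\mp2\pi i|\le M\,|\Delta(z)|^p\,|\Psi(z)|\qquad(|z|\le3/2,\ \pm\mathrm{Im}\,z\ge0).\tag{15}$$

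### C.2 A damping factor

Let $W_0\in\mathcal M_p$ be the real Fejér–Riesz factor of $1-(|\Delta|/5)^p$, and put $W=W_0^K$. On $\mathbb T$ we have $|W|\le\exp(-cK|\Delta|^p)$. Since $K\gg M$, (15) gives
$$|W|\,e^{|h\mp2\pi i|}\le1\tag{16}$$
on the upper and lower half circles respectively. Within distance $2\rho$ of $\zeta_\pm$ we have $|W|=1-o(1)$ on $\mathbb T$, because $K\rho^p\to0$.

Put $H=(e^h-1)/W$. By (14) and (15),
$$|PH/Q|=O(n^{-3})\quad\text{on }\mathbb T\text{ within distance }2\rho\text{ of }\zeta_\pm.\tag{17}$$

### C.3 Polynomial approximation

We claim that there is a real polynomial $q$ of degree at most $\sigma+n_1$ with
$$|q-PH|=O(n^{-2})\,|Q|\quad\text{on }\mathbb T.\tag{18}$$

Consider a disc of radius $\rho^3$ centred at a point of $\mathbb T$ at distance at least $\rho$ from $\zeta_\pm$. On this disc, (B2) gives $|\ln|\Psi||\le C\rho^3\rho^{-2}\ln n=o(1)$. Hence $|h|\le CM$ and $|H|\le e^{CK}$ there.

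For an integer $r\ge2$, choose a function $\chi:\mathbb T\to[0,1]$, symmetric under conjugation, that vanishes within distance $\rho$ of $\zeta_\pm$ and equals $1$ beyond distance $2\rho$. We may require $|\chi^{(j)}|\le(Cr/\rho)^j$ for $j\le r$. Such a function is obtained by convolving an indicator function with $r$ boxes of width $c\rho/r$ [13, §1.4].

Cauchy's estimates and Leibniz's rule bound the $r$-th derivative of $\chi H$ in $x$ by $e^{CK}(C_1r/\rho^3)^r$. Take $r=\lfloor n_1\rho^3/(eC_1)\rfloor$, which is of order $n^{1-3\tau}$. If $T$ is the Fourier partial sum of $\chi H$ of order $n_1$, then
$$|\chi H-T|\le2e^{CK-r}\sum_{j>n_1}(n_1/j)^r\le2n_1e^{CK-r}.$$
We have $r\gg K+n^{3/4}$, and $|P/Q|\le e^{1+n^{3/4}}$ by (B2). Together with (17), this gives
$$|(T-H)P/Q|=O(n^{-3})\quad\text{on }\mathbb T.\tag{19}$$

Let $A$ be the part of the Fourier series of $TP/Q$ with negative frequencies. Since $P/Q$ is holomorphic in $\mathbb D$, $A$ has at most $n_1$ terms. Since $HP/Q$ is also holomorphic there, (19) bounds each coefficient of $A$ by $O(n^{-3})$.

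Set $q=PT-QA=Q\,(TP/Q-A)$. The first expression shows that $q$ is a real Laurent polynomial of top degree at most $\sigma+n_1$. The second shows that it has no negative frequencies. Finally $(q-PH)/Q=(T-H)P/Q-A$, which proves (18).

### C.4 The two signals

Define
$$f=PW,\qquad g=PW+W^2q=fe^h+W^2(q-PH).$$
Both are real polynomials of degree at most $\sigma+n_1+2pK\le n$, and $f\in\mathcal M_n$. By (B1), (16) and (18),
$$\Big|\frac g{fe^h}-1\Big|=|We^{-h}|\,\frac{|q-PH|}{|P|}=O(n^{-2})$$
on $\mathbb T$, and hence on $\overline{\mathbb D}$ by the maximum principle. So $g$ has no zero in $\overline{\mathbb D}$, $g(0)>0$, and one branch of $\ln(g/f)$ equals $h+O(n^{-2})$.

On $I_\pm$, this branch is $\pm2\pi i+o(1)$ by (15). Also $|f|=(1-o(1))|P|\ge e^{(\beta-o(1))L_n}$ there, by (B3).

Lastly, $|e^h-1|\le|h\mp2\pi i|\,e^{|h\mp2\pi i|}$. Using (14), (15), (16) and (18), we obtain on $\mathbb T$
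$$|g-f|\le|P|\,|h\mp2\pi i|+O(n^{-2})|Q|\le CM\,|Q|.$$
By (B1), this is at most $n$ on $\mathcal B$ for large $n$. This proves Proposition 3. ∎
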